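\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Hard Phase for Rotational Invariant Estimators\\ with Two Noisy Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a large rotationally invariant matrix observed in additive rotationally invariant noise, the Bayes-optimal estimator is spectral, and free probability gives its error. We prove that this principle fails as soon as the matrix is observed twice. The signal is a Wishart matrix of extensive rank, and the two noise matrices are independent, identically distributed and rotationally invariant. For every $\varepsilon>0$ we give a rank and a noise spectrum for which the Bayes-optimal relative error is at most $\varepsilon$, while every spectral estimator, and every polynomial estimator of any fixed degree, has relative error at least $1-\varepsilon$. The noise spectrum can be taken to have a continuous density. The lower bound holds for all degrees at once, and comes from an invariant subspace of the free Fock space.
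\end{abstract}

\section{Introduction}
Removing structured noise from a matrix whose rank grows with its size is a basic problem of high-dimensional inference. We study the case in which the same matrix is measured twice. Let $\bS\in\bR^{N\times N}$ be symmetric with a rotationally invariant prior, so that $\bO\bS\bO^T$ has the law of $\bS$ for every orthogonal $\bO$. We observe
\begin{equation}
\bY_k=\sqrt\lambda\,\bS+\bZ_k,\qquad k=1,2,
\label{model}
\end{equation}
where $\bZ_1,\bZ_2$ are i.i.d., symmetric, rotationally invariant and independent of $\bS$. The spectra are of order one and converge as $N\to\infty$, and $\lambda>0$ is fixed.

With one view, the posterior mean has the eigenvectors of the observation. Its eigenvalues are given by the Rotational Invariant Estimator (RIE) of \cite{bun}, which is the conditional expectation of free probability \cite{biane98}. Rectangular matrices are treated in \cite{troiani} for Gaussian noise. Pourkamali and Macris \cite{pm,pm2} derived the rectangular RIE for arbitrary invariant noise, and from it a formula for the minimum mean squared error (MMSE). Semerjian \cite{semerjian} recovered the symmetric RIE as a limit of optimal polynomial estimators of fixed degree. In these works the best error and the best spectral error coincide, whatever the spectra. For several matrices, Jekel \cite{jekel} proved that classical conditional expectations converge to free ones for Gibbs ensembles with uniformly convex, semi-concave potentials. Limitations of the RIE have been studied in models where the prior \cite{bcko} or the noise \cite{he} is \emph{not} invariant.

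For Gaussian noise a second view changes nothing, since $\bY_1+\bY_2$ is a sufficient statistic. For the general noise of \cite{bun,pm} there is no such reduction. One has to combine two matrices that do not commute, and it is natural to ask whether invariance alone still makes spectral methods optimal.

We show that it does not, and that the gap can be as large as possible. In our example either view alone is almost useless, and the two together determine $\bS$ almost perfectly. Yet no spectral estimator, and no polynomial of bounded degree, does noticeably better than the estimate $0$. In particular, the two-view analogue of the MMSE formula of \cite{pm} is false. To our knowledge this is the first such separation for additive denoising with independent rotationally invariant signal and noise.

The closest phenomenon we know is in phase retrieval of a vector with a Haar unitary design, where state evolution predicts a gap between message passing and the information-theoretic threshold \cite{mlkz}. Our example is an extensive-rank analogue, with the role of the design played by the eigenvectors of the noise. Low-degree lower bounds for estimation go back to \cite{sw}, and are matched with message passing in rank one in \cite{mw}. Our proof uses a different method. It borrows the idea of extrinsic messages from \cite{oamp,vamp}, but the messages are subspaces, so that all polynomials are treated together.

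We work with symmetric matrices, as in \cite{bun}, and do not prove a rectangular version. The word ``hard'' refers to the estimators of section \ref{sec:class}. We make no claim about all polynomial-time algorithms.

\textit{Organization}: Section \ref{sec:main} recalls the tools and states the results. Section \ref{sec:lower} proves the lower bound for spectral estimators, and section \ref{sec:upper} bounds the MMSE. Section \ref{sec:other} treats one view and smaller ranks. The appendices contain the proofs of Proposition \ref{prop:free} and of the two lemmas.

\textit{Notation}: For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For an operator $T$ and a subspace $\cE$, we write $\bR[T]\cE$ for the linear span of the vectors $T^je$ with $j\ge0$ and $e\in\cE$. A bar denotes an average, $\bar w=\frac1m\sum_{i=1}^m w_i$. If $k\in\{1,2\}$, then $k'=3-k$.

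\section{Main Results}\label{sec:main}
\subsection{Preliminaries on Free Probability}
Independent rotationally invariant matrices with bounded, converging spectra are asymptotically free \cite{vdn,cs}. Thus, for every non-commutative polynomial $f$,
\[
\tfrac1N\Tr f(\bS,\bZ_1,\bZ_2)\longrightarrow\tau\big(f(s,z_1,z_2)\big)
\]
in probability, where $s,z_1,z_2$ are free with respect to the trace $\tau$. For the ensembles below, the expectations converge too. We write $\|x\|_2^2=\tau(x^*x)$, and $y_k$ for the limit of $\bY_k$. The error predicted by free probability is
\begin{equation}
{\rm MSE}_{\rm free}=\inf_f\|s-f(y_1,y_2)\|_2^2=\tau(s^2)-\big\|E[s\,|\,y_1,y_2]\big\|_2^2,
\label{free}
\end{equation}
where $E[\,\cdot\,|\,y_1,y_2]$ is the orthogonal projection onto the closure of the polynomials in $y_1,y_2$. With one view, \eqref{free} is the symmetric form of the MMSE formula of \cite{pm}.

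\subsection{Two-View Estimators}\label{sec:class}
Let ${\rm MSE}_N(\Xi)=\frac1N\bE\|\bS-\Xi(\bY_1,\bY_2)\|_F^2$. Its minimum over all estimators is ${\rm MMSE}_N$, and its minimum over estimators that use only $\bY_1$ is ${\rm MMSE}_N^{(1)}$.

A \emph{spectral estimator} is built from $\bY_1,\bY_2$ and the identity by finitely many linear combinations, products, and applications of continuous functions to symmetric matrices. The formula may depend on all parameters of the model except $N$. This class contains RIEs with continuous shrinkage applied to any linear combination of the views. It also contains any fixed number of iterations that alternate such steps with matrix products.

An estimator has \emph{degree $D$} if its entries are polynomials of degree at most $D$ in the entries of $\bY_1,\bY_2$. The coefficients are arbitrary and may depend on $N$.

\subsection{A Hard Phase}
Fix an integer $m\ge2$, a number $c\in(0,1)$ and $\theta\ge0$. Let
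\[
N=mb,\qquad r=\lfloor cb\rfloor,\qquad \rho=c/m,
\]
with $b\to\infty$. The signal and the noise are
\begin{equation}
\bS=\bX\bX^T,\qquad \bZ_k=\sum_{i=1}^m i\,\bP_{k,i}+\theta\,\bG_k .
\label{ensemble}
\end{equation}
Here $\bX\in\bR^{N\times r}$ has i.i.d. $\mathcal N(0,1/N)$ entries. The matrices $\bP_{k,1},\dots,\bP_{k,m}$ are the projections onto $m$ consecutive groups of $b$ columns of a Haar orthogonal matrix $\bO_k$. Finally, $\bG_k$ is a GOE matrix with limiting spectrum $[-2,2]$, and $\bX,\bO_1,\bO_2,\bG_1,\bG_2$ are independent.

The limiting noise spectrum is uniform on $\{1,\dots,m\}$ if $\theta=0$, and has a continuous density if $\theta>0$ \cite{biane97}. The best estimator that ignores the data has asymptotic error $\rho$.

\begin{proposition}\label{prop:free}
In the model \eqref{ensemble}, every spectral estimator, and every sequence of estimators of bounded degree, satisfies $\liminf_N{\rm MSE}_N\ge{\rm MSE}_{\rm free}$. In both classes this value can be approached arbitrarily closely.
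\end{proposition}
\textit{Proof.} Appendix \ref{app:free}.

\begin{theorem}[\textbf{Hard phase}]\label{thm}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $1-\delta\le c<1$, $m\ge m_0(\varepsilon,c)$, $0<\lambda\le\lambda_0(\varepsilon,m)$ and $0\le\theta\le\lambda$. Then
\begin{align}
\limsup_{N\to\infty}{\rm MMSE}_N&\le\varepsilon\rho,\label{T1}\\
{\rm MSE}_{\rm free}&\ge(1-\varepsilon)\rho,\label{T2}\\
\liminf_{N\to\infty}{\rm MMSE}^{(1)}_N&\ge(1-\varepsilon)\rho.\label{T3}
\end{align}
\end{theorem}

The model is fixed first, and \eqref{T2} then applies to every degree, however large compared with $m$ and $1/\lambda$. The failure is not caused by the small value of $\lambda$. At half the rank, spectral estimators succeed for every $\lambda$.

\begin{proposition}[\textbf{Easy phase}]\label{prop:easy}
If $c\le1/2$ and $\theta=0$, then ${\rm MSE}_{\rm free}\le\rho^2$ for all $\lambda>0$.
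\end{proposition}

The following picture guides the proof. For small $\lambda$, each view reveals the eigenspaces of its noise and the $m$ diagonal blocks of $\bS$ in that basis. This gives about $Nb$ equations for $Nr$ unknowns, so $\bS$ is determined when $c<1$. An iterative method passes an estimate from one view to the other. Near $c=1$, a small signal-to-noise ratio $\gamma$ then becomes about $\gamma/(c(1+\gamma))$, so it stops growing at order $1-c$. The main difficulty is to show that no polynomial escapes this recursion.

From now on we divide the views by $\sqrt\lambda$ and put $h=\lambda^{-1/2}$. Thus
\begin{equation}
\bY_k=\bS+\bZ_k^0+h\theta\,\bG_k,\qquad \bZ_k^0=\sum_i ih\,\bP_{k,i},\qquad h\theta\le1/h .
\label{rescaled}
\end{equation}

\section{Lower Bound for Spectral Estimators}\label{sec:lower}
We take $\theta=0$ until section \ref{sec:concl}. Let $\sigma$ be smaller than a suitable absolute constant $\sigma_0$, and assume
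\begin{equation}
1-\sigma^3\le c\le1,\qquad m\ge\sigma^{-8},\qquad h\ge h_0(\sigma,m).
\label{param}
\end{equation}
Put
\[
\beta=\sigma^{3/2},\qquad \kappa=m^{-1/2}\le\sigma^4,\qquad a=\sqrt\rho=\sqrt c\,\kappa .
\]
In this section and in Appendix \ref{app:one}, $C$ denotes an absolute constant that may change from line to line.

\subsection{Fock Space Representation}
Let $(H,\Omega)$ be the free product \cite[Ch.~1]{vdn} of three real Hilbert spaces with distinguished unit vectors. The first is $\ell^2(\mathbb N)$ with its first basis vector. The other two are copies of $\bR^m$, with the inner product of the uniform probability measure and the constant vector $1$. Sorting reduced words by their first letter gives
\[
H=\bR\Omega\oplus H_0\oplus H_1\oplus H_2 .
\]
Let $\pi_k$ be the projection onto $H_k$, and let $W_k=H_k^\perp$. We use two standard features of this construction.
\begin{itemize}
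\item The shift on $\ell^2(\mathbb N)$ acts on $H$ as an isometry $\ell$ with range $H_0$.
\item For $k=1,2$ we have $H\cong\bR^m\otimes W_k$, with $w\in W_k$ identified with $1\otimes w$. The coordinate projections of $\bR^m$ act as projections $p_{k,i}$. The map $\iota_{k,i}=\kappa^{-1}p_{k,i}$ is an isometry from $W_k$ onto $p_{k,i}H$.
\end{itemize}
The operators
\[
s=(a+\ell)(a+\ell^*),\qquad z_k=\sum_i ih\,p_{k,i}
\]
act on different factors, so they are free for the state $\langle\Omega,\cdot\,\Omega\rangle$. On $\ell^2(\mathbb N)$, the operator $s$ is the Jacobi matrix of the Marchenko--Pastur law of mean $\rho$ and variance $\rho$. Hence $(s,z_1,z_2)$ is the limit of $(\bS,\bZ^0_1,\bZ^0_2)$. Write
\begin{equation}
y_k=s+z_k=T_k+a(a+\ell^*),\qquad T_k=z_k+\ell(a+\ell^*).
\label{Tk}
\end{equation}

Since $\langle u,su\rangle=\|(a+\ell^*)u\|^2$, the vector $\ell^*u$ measures the overlap of $u$ with the signal. We will prove that it is small for every vector that can be reached from $\Omega$.

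\begin{proposition}\label{prop:fock}
Under \eqref{param}, every vector $u=f(y_1,y_2)\Omega$, with $f$ a non-commutative polynomial, satisfies $\|\ell^*u\|\le\sqrt2\,\sigma\|u\|$.
\end{proposition}

\subsection{The Action of One View}
Fix $k$, drop it from the notation, and write $\pi'=\pi_{k'}$. Let $\cE\subset W$ be a linear subspace, thought of as the messages sent by the other view. Assume that for all $e\in\cE$ and all $i$,
\begin{align}
\|\ell^*e\|&\le\sigma\|\pi'e\|,\tag{A}\label{A}\\
\|p_i\ell^*e\|&\le\beta\|e\|.\tag{B}\label{B}
\end{align}
Condition \eqref{A} bounds the signal-to-noise ratio of a message by $\sigma^2$. Condition \eqref{B} says that its signal part is not concentrated on one block.

Every $u$ in $\cK=\bR[T]\cE$ has the form
\begin{equation}
u=\sum_i\iota_i(e_i+\ell\eta_i),\qquad e_i\in\cE,\quad\eta_i\in H .
\label{form}
\end{equation}
Indeed, $e\in\cE$ has $e_i=\kappa e$ and $\eta_i=0$, and $T$ acts by
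\begin{equation}
e_i\mapsto ih\,e_i,\qquad \eta_i\mapsto ih\,\eta_i+\kappa(a+\ell^*)u .
\label{action}
\end{equation}
By \eqref{A} we have $\cE\cap\ell H=\{0\}$, so $e_i(u)$ and $\eta_i(u)$ are uniquely determined. Define
\[
Eu=\kappa\sum_ie_i\in\cE,\qquad L'u=\ell^*Eu,\qquad Lu=\kappa\sum_i\eta_i .
\]
The projection of $u$ onto $W$ is $Eu+\ell Lu$. Therefore
\begin{equation}
u=Eu+\ell Lu+\pi u,\qquad \ell^*u=L'u+Lu .
\label{split}
\end{equation}
The vector $u-Eu$ is the extrinsic part of $u$. Its signal is $Lu$ and its noise is $\pi u$.

\begin{lemma}\label{lem:one}
Assume \eqref{param}, \eqref{A} and \eqref{B}. Then for all $u\in\cK$,
\begin{equation}
\|Lu\|\le\sigma\|\pi u\|.
\label{Lbound}
\end{equation}
Moreover, there is a linear map $M:\cK\to\cK$ such that
\begin{equation}
L=(a+L')M
\label{factor}
\end{equation}
and, both for $q=1$ and for $q=1-p_i$,
\begin{equation}
\|qMu\|\le\|q\pi u\|+C\beta\|\pi u\| .
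\label{Mbound}
\end{equation}
For $e\in\cE$ we have $MT^je=Q_j(T)e$, where the polynomials $Q_j$ do not depend on $\cE$.
\end{lemma}
\textit{Proof.} Appendix \ref{app:one}.

\subsection{Alternating the Two Views}
We now prove Proposition \ref{prop:fock}. The bound \eqref{Lbound} reproduces \eqref{A}. The point is to reproduce \eqref{B}, which we do by solving the identities \eqref{factor} of both views together.

\subsubsection{The subspaces}
Let $k(n)=1$ for odd $n$ and $k(n)=2$ for even $n$. Put $\cK_0=\cE_0=\bR\Omega$ and, for $n\ge1$,
\[
\cK_n=\bR[T_{k(n)}]\,\cE_{n-1},\qquad \cE_n=\cK_n\cap W_{k(n+1)} .
\]
The existence of \eqref{form} requires no assumption, so \eqref{split} gives $\cK_n=\cE_{n-1}+\cE_n$.

These spaces increase. First, $\cK_0\subset\cK_1=\cE_1\subset\cK_2$. Next, suppose $\cK_{n-2}\subset\cK_{n-1}\subset\cK_n$. Then $\cE_{n-2}\subset\cE_n$, hence $\cK_{n-1}\subset\cK_{n+1}$, and so $\cK_n=\cE_{n-1}+\cE_n\subset\cK_{n+1}$. It follows that $\cK_\infty=\bigcup_n\cK_n$ is invariant under $T_1$ and $T_2$.

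We prove the following by induction on $n$:
\begin{enumerate}
\item[(i)] $\|\ell^*e\|\le\sigma\|\pi_{k(n)}e\|$ for $e\in\cE_n$;
\item[(ii)] $\ell^*\cK_n\subset\cK_n$, and $\|\ell^*u\|\le\sqrt2\,\sigma\|u\|$ for $u\in\cK_n$;
\item[(iii)] $\|p_{k,i}\ell^*u\|\le\beta\|u\|$ for $u\in\cK_n$ and all $k,i$.
\end{enumerate}
They hold for $n=0$ because $\ell^*\Omega=0$. Assume they hold for all indices below $n$. Then Lemma \ref{lem:one} applies at each stage $j=1,\dots,n$, with $\cE=\cE_{j-1}$. At stage $n$, a vector $u\in\cE_n$ has $\pi'Eu=\pi'u=0$. So $L'u=0$ by \eqref{A}, and $\ell^*u=Lu$. Thus \eqref{Lbound} gives (i).

\subsubsection{An expansion of $\ell^*$}
We define maps $L_k,M_k$ on $\cK_j$ for $j\le n$. They vanish on $\cK_0$. If $k=k(j)$, they are the maps $L,M$ of stage $j$. By \eqref{Lbound} and \eqref{Mbound}, these depend on $u$ only through $\pi_ku$. If $k\ne k(j)$, then $\pi_ku=\pi_kEu$ with $Eu\in\cE_{j-1}$, and we put $L_ku=L_kEu$ and $M_ku=M_kEu$. In this case $L_k$ is the map $L'$ of stage $j$, because $L_k=\ell^*$ on $\cE_{j-1}$.

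These definitions are compatible for different $j$. Indeed, the maps $L,M$ of stage $j$ extend those of stage $j-2$, by the uniqueness of \eqref{form} and the last assertion of Lemma \ref{lem:one}. On $\cK_n$ we therefore have
\[
\ell^*=L_1+L_2,\qquad L_1=(a+L_2)M_1,\qquad L_2=(a+L_1)M_2,
\]
and \eqref{Lbound}, \eqref{Mbound} hold for both views. In particular $\|\ell^*u\|\le\sigma(\|\pi_1u\|+\|\pi_2u\|)\le\sqrt2\,\sigma\|u\|$.

The map $M_k$ preserves each $\cK_j$, and sends it into $\cK_{j-1}$ when $k\ne k(j)$. So all sufficiently long alternating words in $M_1,M_2$ vanish on $\cK_n$. Iterating the identities above gives the finite sum
\begin{equation}
\ell^*=a\,(M_1+M_2+M_1M_2+M_2M_1+M_1M_2M_1+\cdots)\quad\text{on }\cK_n .
\label{words}
\end{equation}
Hence $\ell^*\cK_n\subset\cK_n$, and (ii) is proved.

\subsubsection{Delocalization}
Let $u\in\cK_n$ be a unit vector. Sort the words in \eqref{words} by their \emph{leftmost} letter. This gives $\ell^*u=x_1+x_2$ with
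\begin{equation}
x_1=M_1(au+x_2),\qquad x_2=M_2(au+x_1).
\label{xs}
\end{equation}
Let $R=\max(\|x_1\|,\|x_2\|)$. If $R\le a$, then $\|\ell^*u\|\le2a\le\beta$ and (iii) holds. Otherwise put $\Delta^2=\beta R^2+aR$. From \eqref{Mbound} with $q=1$,
\[
\|x_1\|\le\|\pi_1x_2\|+C\Delta^2/R,\qquad \|x_2\|\le\|\pi_2x_1\|+C\Delta^2/R .
\]
So $\|x_1\|$, $\|x_2\|$, $\|\pi_2x_1\|$ and $\|\pi_1x_2\|$ all lie in $[R-C\Delta^2/R,\,R]$. By Pythagoras,
\begin{equation}
\|x_1-\pi_2x_1\|+\|x_2-\pi_1x_2\|\le C\Delta .
\label{near}
\end{equation}
Thus $x_1$ and $x_2$ cannot cancel: $\sqrt2\,\sigma\ge\|\pi_2(x_1+x_2)\|\ge R-C\Delta$. Since $\Delta\le\sqrt\beta R+\sqrt{aR}$ and $a\le\sigma^4$, we get $R\le C\sigma$ and $\Delta\le C\sigma^{7/4}$.

Let $p=p_{1,i}$. Since $H_2\subset W_1$, we have $\|p\pi_2x_1\|\le\kappa R\le\Delta$. With \eqref{near} this gives $\|px_1\|\le C\Delta$, so $\|(1-p)x_1\|\ge R-C\Delta^2/R$. Now apply \eqref{Mbound} with $q=1-p$ to the first equation of \eqref{xs}. It gives
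\[
\|(1-p)\pi_1x_2\|\ge R-C\Delta^2/R .
\]
As $\|\pi_1x_2\|\le R$, we conclude that $\|p\pi_1x_2\|\le C\Delta$. Together with \eqref{near},
\[
\|p\,\ell^*u\|\le C\Delta\le C\sigma^{7/4}\le\beta .
\]
The same argument applies to $p_{2,i}$. This proves (iii) and closes the induction.

By (ii) and \eqref{Tk}, the space $\cK_\infty$ is invariant under $y_1$ and $y_2$. It contains $\Omega$, so (ii) gives Proposition \ref{prop:fock}. \hfill$\square$

\subsection{Proof of \eqref{T2}}\label{sec:concl}
Write $f=f(y_1,y_2)$. By Proposition \ref{prop:fock},
\[
|\tau(sf)|=\big|\langle(a+\ell^*)\Omega,(a+\ell^*)f\Omega\rangle\big|\le a(a+\sqrt2\,\sigma)\|f\|_2\le2\sigma\sqrt\rho\,\|f\|_2 .
\]
So $\hat s=E[s\,|\,y_1,y_2]$ satisfies $\|\hat s\|_2^2\le4\sigma^2\rho$, while $\tau(s^2)\ge\rho$. Taking $\sigma=\min(\sigma_0,\sqrt\varepsilon/2)$ and $\delta=\sigma^3$ proves \eqref{T2} for $\theta=0$.

For $\theta>0$ the limiting views are $y_k+h\theta g_k$, where the semicircular variables $g_1,g_2$ are free from $\{s,z_1,z_2\}$. Let $w$ be a word in $y_1,y_2,g_1,g_2$. By freeness, $\tau((s-\hat s)w)$ is a linear combination of terms $\tau((s-\hat s)f(y_1,y_2))$, so it vanishes. Hence $s$ and $\hat s$ have the same projection onto the polynomials in the noisier views. The norm of this projection is at most $\|\hat s\|_2$, and \eqref{T2} follows. \hfill$\square$

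\section{Upper Bound on the MMSE}\label{sec:upper}
We prove \eqref{T1} by a quantitative form of the dimension count used for low-rank recovery, as in \cite{rsb}. Put $\eta=\varepsilon/8$. Assume $c>1/2$ and
\begin{equation}
m\ge100/\varepsilon,\qquad m(1-c)\ge6+8/\eta .
\label{mlarge}
\end{equation}
Let $\zeta\in(0,\sqrt{\eta/2})$ be a constant chosen below, and let $h\ge6/\zeta$. In this section and in Appendix \ref{app:ball}, $b$ is large and $C$ depends only on $m$ and $\eta$.

Call $\bX'\in\bR^{N\times r}$ \emph{regular} if the spectrum of $\bX'^T\bX'$ lies in $[1/2,2]$. Let $\bPi,\bPi'$ be the projections onto the column spaces of $\bX,\bX'$. Let $t_1\ge\dots\ge t_r$ be the sines of the principal angles between these spaces, so that $\|\bPi-\bPi'\|_F^2=2\sum_jt_j^2$. Put $\bD=\bX\bX^T-\bX'\bX'^T$.

\subsection{The Estimator}
Call a regular $\bX'$ \emph{consistent} if, for $k=1,2$, there is a symmetric $\bZ_k'$ with the spectrum of $\bZ_k^0$ such that
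\[
\|\bY_k-\bX'\bX'^T-\bZ_k'\|\le\zeta .
\]
The estimator draws $\bX'$ from the Gaussian prior conditioned on being consistent, and returns $\bPi'$. It returns $0$ if the consistent set has mass zero.

With probability tending to one, the spectrum of $\bX^T\bX$ lies in $[3/4,3/2]$ and $\|\bG_k\|\le3$. We work on this event. Then every $\bX'$ with $\|\bX'-\bX\|\le\zeta/8$ is consistent.

For $n'\le n$ and $n$ large, an $n\times n'$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries has norm at most $3$ with probability at least $1/2$. So an operator-norm ball of radius $t$ has volume at least
\begin{equation}
\tfrac12(t/3)^{nn'}(2\pi/n)^{nn'/2}.
\label{vol}
\end{equation}
It follows that the consistent set has prior mass at least $C^{-b^2}\zeta^{Nr}$.

\subsection{Consistent Points Are Close to the Signal}
Let $\bX'$ be consistent, and let $\bm B=\bZ_k'-\bZ_k^0$. Then $\|\bm B-\bD\|\le2\zeta$ and $\|\bm B\|\le4$. Every eigenvalue $x$ of $\bZ_k'$ satisfies $|x-ih|\le(x-ih)^2/h$. So for $\bP=\bP_{k,i}$,
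\[
\pm\bP\bm B\bP=\pm\bP(\bZ_k'-ih)\bP\preceq h^{-1}\bP(\bZ_k'-ih)^2\bP=h^{-1}\bP\bm B^2\bP .
\]
Since $16/h\le3\zeta$, consistency implies
\begin{equation}
\|\bP_{k,i}\bD\bP_{k,i}\|\le5\zeta\qquad\text{for all }k,i .
\label{blocks}
\end{equation}

\begin{lemma}\label{lem:ball}
Let $A=(m-3)(2b-r-1)$. For fixed regular $\bX,\bX'$, the probability of \eqref{blocks} is at most $C^{b^2}\prod_{j=1}^r\min(1,\zeta/t_j)^A$.
\end{lemma}
\textit{Proof.} Appendix \ref{app:ball}.

Under the prior of $\bX'$, the principal angles have density proportional to $\prod_{i<j}|t_i^2-t_j^2|\prod_jt_j^{N-2r}$ on $[0,\pi/2]^r$ \cite{james}. The normalizing integral is at least $C^{-b^2}$, as one sees by confining the angles to $r$ evenly spaced intervals in $[\pi/6,\pi/3]$. So the density is at most $C^{b^2}\prod_jt_j^{N-2r}$.

By \eqref{mlarge}, $\liminf(A-N)/b\ge m(1-c)-6\ge8/\eta$. In particular $A\ge N$, and
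\[
t^{N-2r}\min(1,\zeta/t)^A\le\zeta^{N-2r}\min(1,\zeta/t)^{A-N}.
\]
Call $\bX'$ \emph{bad} if $\sum_jt_j^2>\eta r$. In that case at least $\eta r/2$ of the $t_j$ exceed $\sqrt{\eta/2}$. By Lemma \ref{lem:ball} and Fubini's theorem, the expected prior mass of the bad consistent points is at most
\[
C^{b^2}\zeta^{(N-2r)r+(A-N)\eta r/2}.
\]
Divide by the lower bound $C^{-b^2}\zeta^{Nr}$ on the mass of the consistent set. The probability of drawing a bad point is then at most
\[
o(1)+C^{b^2}\zeta^{\,r[(A-N)\eta/2-2r]}\le o(1)+C^{b^2}\zeta^{b^2/2}.
\]
We fix $\zeta=\zeta(m,\eta)$ so small that this tends to zero.

Finally, $\bE\|\bS-\bPi\|_F^2=\bE\|\bX^T\bX-\bm I\|_F^2=r(r+1)/N$. The squared Frobenius distance from $\bPi$ to the output is always at most $2r$, and is at most $2\eta r$ with probability tending to one. Hence
\[
\limsup_N{\rm MMSE}_N\le2\rho^2+4\eta\rho\le\varepsilon\rho ,
\]
which is \eqref{T1}. \hfill$\square$

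\section{One View and Smaller Ranks}\label{sec:other}
\subsection{Proof of \eqref{T3}}
By invariance, $\bE[\bS|\bY_1]$ commutes with every orthogonal matrix that commutes with $\bY_1$. So it is diagonal in an eigenbasis $(\bm u_j)$ of $\bY_1$, as in \cite{bun,pm}. Its squared error is at least $\|\bS\|_F^2-\sum_j(\bm u_j^T\bS\bm u_j)^2$.

With probability tending to one, $\|\bY_1-\bZ_1^0\|\le2$, and $\|\bP_{1,i}\bX\|\le2/\sqrt m$ for all $i$. Choose $ih$ closest to the eigenvalue of $\bm u_j$. Then $\|(\bm I-\bP_{1,i})\bm u_j\|\le4/h$. For $h$ large in terms of $m$, this gives $\bm u_j^T\bS\bm u_j\le5/m$ for all $j$. Hence $\sum_j(\bm u_j^T\bS\bm u_j)^2\le\frac5m\Tr\bS$, and $\liminf{\rm MMSE}_N^{(1)}\ge(1-5/m)\rho$. This completes the proof of Theorem \ref{thm}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:easy}}
Let $\bPi_k$ be the projection onto the span of the columns of $\bP_{k,1}\bX,\dots,\bP_{k,m}\bX$. It has rank $mr$, and its range contains that of $\bPi$. On its kernel, $\bY_k=\bZ_k^0$ has each eigenvalue $ih$ with multiplicity $b-r$.

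The law of $y_k$ has an atom of mass exactly $1/m-\rho$ at $ih$ \cite{bv}. So these eigenvectors account for the whole atom. Therefore $\bPi_k$ can be approximated in normalized Frobenius norm by continuous $[0,1]$-valued functions of $\bY_k$.

Given $\bX$, the projections $\bPi_1-\bPi$ and $\bPi_2-\bPi$ are independent and uniformly distributed in the kernel of $\bPi$. Their relative ranks tend to $(c-\rho)/(1-\rho)<1/2$. Free projections with these traces have trivial intersection. Hence $(\bPi_1\bPi_2)^n\bPi_1$ tends to $\bPi$ in normalized Frobenius norm, as $N\to\infty$ and then $n\to\infty$. It remains to recall that $\frac1N\bE\|\bS-\bPi\|_F^2\to\rho^2$. \hfill$\square$

\appendices
\section{Proof of Proposition \ref{prop:free}}\label{app:free}
On a set of matrices with bounded operator norm, a spectral estimator is a uniform limit of non-commutative polynomials, uniformly in $N$. This follows by applying the Weierstrass theorem at each step of its formula. Asymptotic freeness then gives the lower bound. Non-commutative polynomials belong to both classes, and they approach \eqref{free} by definition.

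Now let $\Xi$ have degree $D$. Replace it by the Haar average of $\bO^T\Xi(\bO\bY_1\bO^T,\bO\bY_2\bO^T)\bO$. By Jensen's inequality and invariance, the MSE does not increase. The new estimator is equivariant. So it is a linear combination of words of length at most $D$ in $\bY_1,\bY_2$, with invariant polynomials as coefficients \cite{procesi}. This reduction is used for one view in \cite{semerjian}. The error is therefore at least the squared distance from $\bS$ to the linear span of these words.

Choose a maximal set of these words that is linearly independent when evaluated at $(y_1,y_2)$. Every linear relation at $(y_1,y_2)$ holds \emph{exactly} at $(\bY_1,\bY_2)$. To see this, consider the algebraic free product of $\bR[s]$, $\bR[g_1]$, $\bR[g_2]$ and two copies of $\bR^m$. Each factor embeds in its $L^2$ space, so the algebraic free product embeds in $L^2(\tau)$. The relation thus holds in this algebra, which maps homomorphically to the matrices.

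The chosen words therefore have the same span as all the words. Their normalized Gram matrix converges in probability to an invertible matrix, and their normalized inner products with $\bS$ converge. So the normalized squared distance converges in probability to a number that is at least ${\rm MSE}_{\rm free}$. Fatou's lemma finishes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:one}}\label{app:one}
Let $\nu=1-\ell\ell^*$. By \eqref{A}, $\|\ell^*e\|\le\sigma\|\nu e\|$ for $e\in\cE$. Since $\|p_iu\|^2=\|\nu e_i\|^2+\|\ell^*e_i+\eta_i\|^2$, we have
\begin{equation}
\|e_i(u)\|\le2\|p_iu\|,\qquad\|\eta_i(u)\|\le2\|p_iu\| .
\label{crude}
\end{equation}

\subsection{Construction of $M$}
Fix a representation $u=\sum_jT^je^{(j)}$ with $e^{(j)}\in\cE$. Define vectors $f_i(u)\in\cK$, linear in the representation, by $f_i(e)=0$ for $e\in\cE$ and
\[
f_i(Tu)=ih\,f_i(u)+\kappa u+\kappa^2\sum_jf_j(u).
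\]
By \eqref{action} and \eqref{split},
\[
\eta_i(Tu)=ih\,\eta_i(u)+\kappa(a+L')u+\kappa^2\sum_j\eta_j(u).
\]
Induction on the degree gives
\begin{equation}
\eta_i=(a+L')f_i .
\label{etaf}
\end{equation}
So $Mu=\kappa\sum_if_i(u)$ satisfies \eqref{factor} and the last assertion of the lemma, once we know that $f_i(u)$ depends only on $u$.

Let $d_i(u)=Tf_i(u)-f_i(Tu)$. Then $d_i(e)=-\kappa e$ and $d_i(Tu)=ih\,d_i(u)+\kappa^2\sum_jd_j(u)$. Hence $d_i(u)\in\cE$. Writing $F=\max_j\|f_j\|$, we obtain
\[
(z-ih)f_i=d_i+v_i,\qquad \|v_i\|\le\|u\|+3F .
\]
Applying $p_i$ gives $\kappa\|d_i\|=\|p_id_i\|\le\|v_i\|$, because $d_i\in W$. Therefore
\begin{equation}
\|(1-p_i)f_i\|\le\frac{1+\sqrt m}{h}\big(\|u\|+3F\big).
\label{local}
\end{equation}

Put
\[
\varphi_i=\kappa p_if_i=\iota_i(\psi_i+\ell\chi_i),\qquad \psi_i=\kappa e_i(f_i)\in\cE,\qquad \chi_i=\kappa\eta_i(f_i).
\]
Note that $\|\ell^*\psi_i\|\le\sigma\|\varphi_i\|$. By \eqref{crude} and \eqref{local}, the terms $e_j(f_i)$ with $j\neq i$ in $Ef_i$ are small. So \eqref{etaf} becomes
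\begin{equation}
\eta_i=\sqrt c\,\varphi_i+\ell^*\psi_i+O_m\big((\|u\|+F)/h\big),
\label{etaphi}
\end{equation}
where the implied constant depends only on $m$. By \eqref{crude}, it follows that $\|\varphi_i\|\le4\|u\|+O_m((\|u\|+F)/h)$. For large $h$ this gives $F\le5\sqrt m\,\|u\|$. In particular $f_i=0$ when $u=0$, so $f_i$ and $M$ are well-defined linear maps on $\cK$.

Below, $o(1)$ denotes a quantity that tends to zero as $h\to\infty$ with $\sigma,m$ fixed, uniformly in $\cE$ and in unit vectors $u$. By \eqref{etaphi}, $\|(1-p_i)\eta_i(u)\|\le2\sigma\|\eta_i(u)\|+o(1)$. Applying this inequality to the vector $f_i(u)$ gives
\begin{equation}
\|(1-p_i)\chi_i\|\le2\sigma\|\chi_i\|+o(1).
\label{chi}
\end{equation}

\subsection{Proof of \eqref{Mbound}}
The maps $L$, $M$ and $\pi$ vanish on $\cE$. So we may assume $Eu=0$ and $\|u\|=1$. Then $\pi u=\sum_i\iota_i(e_i+\ell(\eta_i-\bar\eta))$, and
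\[
\|p_i\pi u\|^2=\|\nu e_i\|^2+\|\ell^*e_i+\eta_i-\bar\eta\|^2 .
\]
By \eqref{etaphi},
\[
p_i(\ell^*e_i+\eta_i-\bar\eta)=\sqrt c\,(1-1/m)\varphi_i+p_i\ell^*e_i+p_i\ell^*(\psi_i-\bar\psi)+o(1).
\]
We have $\sqrt c\,(1-1/m)\ge1-2\beta^2$ and $\|e_i\|\le2\|\nu e_i\|$. So \eqref{B} and the Cauchy--Schwarz inequality give
\begin{equation}
(1-2\beta^2)\|\varphi_i\|\le\sqrt{1+4\beta^2}\,\|p_i\pi u\|+\beta\|\psi_i-\bar\psi\|+o(1).
\label{phi}
\end{equation}

Let $\Phi^2=\sum_i\|\varphi_i\|^2$ and $V^2=\sum_i\|\psi_i-\bar\psi\|^2$. Then $V\le2\Phi$ by \eqref{crude}, so \eqref{phi} gives $\Phi\le2\|\pi u\|+o(1)$. Let $\psi=\kappa\sum_i\psi_i\in\cE$. The $\varphi_i$ are orthogonal, so \eqref{etaphi} gives
\begin{equation}
\|Lu\|\le\kappa\Phi+\|\ell^*\psi\|+o(1).
\label{Lpsi}
\end{equation}
Since $\|\ell^*\psi\|\le\sigma\Phi$ and $1=\|Lu\|^2+\|\pi u\|^2$, we have $\|\pi u\|\ge1/2$ for large $h$. The $o(1)$ terms are thus negligible compared with $\|\pi u\|$.

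By \eqref{local}, $Mu=\sum_i\varphi_i+o(1)$. Take the Euclidean norm of \eqref{phi} over all indices, or over all indices but one. Since $V\le C\|\pi u\|$, this gives \eqref{Mbound}.

\subsection{Proof of \eqref{Lbound}}
Split the inner product $\langle\ell^*\psi_i,\chi_i\rangle$ along $p_i$ and $1-p_i$. By \eqref{B} and \eqref{chi},
\[
|\langle\ell^*\psi_i,\chi_i\rangle|\le(\beta+2\sigma^2)\|\psi_i\|\|\chi_i\|+o(1)\le3\beta\|\psi_i\|\|\chi_i\|+o(1).
\]
Hence
\[
\|\varphi_i\|^2=\|\psi_i\|^2+2\langle\ell^*\psi_i,\chi_i\rangle+\|\chi_i\|^2\ge(1-9\beta^2)\|\psi_i\|^2-o(1).
\]
We have $\sum_i\|\psi_i\|^2=\|\psi\|^2+V^2$. Combining with \eqref{phi},
\[
(1-11\beta^2)\sqrt{\|\psi\|^2+V^2}-\beta V\le(1+2\beta^2)\|\pi u\|+o(1).
\]
By Cauchy--Schwarz, the left side is at least $\sqrt{(1-11\beta^2)^2-\beta^2}\,\|\psi\|$. So $\|\psi\|\le(1+C\beta^2)\|\pi u\|$ for large $h$.

Finally, \eqref{A} gives $\|\ell^*\psi\|\le\sigma\|\psi\|/\sqrt{1+\sigma^2}$. Insert this in \eqref{Lpsi}, and recall that $\beta^2=\sigma^3$ and $\kappa\le\sigma^4$. We find
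\[
\|Lu\|\le\Big(\frac{\sigma(1+C\sigma^3)}{\sqrt{1+\sigma^2}}+2\sigma^4+o(1)\Big)\|\pi u\|\le\Big(\sigma-\frac{\sigma^3}{2}+C\sigma^4\Big)\|\pi u\|\le\sigma\|\pi u\| .
\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}
\subsection{Reduction to Gaussian Blocks}
Write $\bD=\bU\bm D\bU^T$, where $\bU\in\bR^{N\times2r}$ has orthonormal columns and $\bm D={\rm diag}(d_1,\dots,d_{2r})$ with $|d_1|\ge\dots\ge|d_{2r}|$. Let $\bU'$ consist of the first $(m-3)b$ rows of $\bO_k^T\bU$. On the operator-norm unit ball it has density proportional to $\det(\bm I-\bU'^T\bU')^{(3b-2r-1)/2}$ \cite[Ch.~7]{eaton}.

This function is at most $1$, and is at least $C^{-b^2}$ on the ball of radius $1/2$. By \eqref{vol}, the density of $\bU'$ is at most $C^{b^2}$ times that of a matrix with i.i.d. $\mathcal N(0,1/b)$ entries. The two views then supply $2(m-3)$ independent blocks. So it suffices to prove
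\begin{equation}
\mathbb P\big(\|\bm W\bm D\bm W^T\|\le5\zeta\big)\le C^{b^2}\prod_j\min(1,\zeta/t_j)^{b-(r+1)/2},
\label{oneblock}
\end{equation}
where $\bm W\in\bR^{b\times2r}$ has i.i.d. $\mathcal N(0,1/b)$ entries.

\subsection{Eigenvalues of $\bD$}
Let $n_0$ be the number of $t_j$ that exceed $\zeta$, and let $n\le n_0$. Let $\bm V,\bm V'$ contain the first $n$ principal vectors of the two column spaces. All other principal vectors are orthogonal to these. So the compression of $\bD$ to their joint span is $\bm V\bm T\bm V^T-\bm V'\bm T'\bm V'^T$, with $\bm T,\bm T'\succeq\frac12\bm I$. The determinant of this compression has modulus $\det\bm T\,\det\bm T'\prod_{j\le n}t_j^2$. Compression does not increase singular values, so
\begin{equation}
\prod_{j\le2n}|d_j|\ge\prod_{j\le n}(t_j/2)^2 .
\label{major}
\end{equation}

\subsection{A Fourier Bound}
Let $\bm\Lambda$ be a symmetric $b\times b$ matrix with density proportional to $e^{-b\Tr\bm\Lambda^2/4}$. Order its eigenvalues so that $|x_1|\le\dots\le|x_b|$. For symmetric $\bm B$,
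\[
\bE\,e^{\mathsf ib\Tr(\bm\Lambda\bm B)/(2\zeta)}=e^{-b\|\bm B\|_F^2/(4\zeta^2)},
\]
and this is at least $e^{-25b^2/4}$ when $\|\bm B\|\le5\zeta$. Take $\bm B=\bm W\bm D\bm W^T$ and integrate over $\bm W$ first. The probability in \eqref{oneblock} is then at most
\[
C^{b^2}\,\bE\prod_{l=1}^b\prod_{j=1}^{2r}\big(1+x_l^2d_j^2/\zeta^2\big)^{-1/4}.
\]

Put $n_l=\min(l-1,n_0)$. By \eqref{major}, the inner product over $j$ is at most $\prod_{j\le n_l}2\zeta/(|x_l|t_j)$. The joint density of the ordered eigenvalues is at most
\[
C^{b^2}\prod_{j<l}|x_l-x_j|\prod_le^{-bx_l^2/4}\le C^{b^2}\prod_l(2|x_l|)^{l-1}e^{-bx_l^2/4}.
\]
The remaining power of each $|x_l|$ lies between $0$ and $b$, so the integral over the eigenvalues is at most $C^{b^2}$. We are left with
\[
C^{b^2}\prod_{j=1}^r\min(1,\zeta/t_j)^{b-j}.
\]
Both $b-j$ and $\max(0,\log(t_j/\zeta))$ are non-increasing in $j$. By Chebyshev's sum inequality, we may replace the exponents $b-j$ by their mean $b-(r+1)/2$. This gives \eqref{oneblock}. \hfill$\square$

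\end{document}
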